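# Optimal One-Sided Approximants for Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study *one-sided $\epsilon$-approximants*: multisets in $\mathbb R^d$ that give every convex set at least its probability under a target distribution, minus $\epsilon$. Bukh and Nivasch showed that their size can be bounded independently of the distribution. Their bound is of tower type, and the true order of growth was left open. We prove that it is $\Theta_d(\epsilon^{-d})$ for every $d\ge2$. We treat the question as one of reweighting under a one-sided discrepancy, and we determine the weights simultaneously with a mixture of hypotheses, through an objective that includes the cost of later compressing the weights. We also give a generalization bound that is uniform over weights and supports. It shows that such approximants can be learned from polynomially many samples in any fixed dimension, although convex sets have infinite VC-dimension.

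## 1 Introduction

Suppose that a large data set in $\mathbb R^d$ must be replaced by a short list of points, which need not belong to the data. We ask that no convex region be under-represented: a region holding a fraction $\alpha$ of the data should hold a fraction at least $\alpha-\epsilon$ of the list. How short can the list be? Bukh and Nivasch (2017) call such a list a *one-sided weak $\epsilon$-approximant*. We write $g(\epsilon,d)$ for the least size that suffices for every finite data set.

The requirement lies between two classical ones. A weak $\epsilon$-net needs only one point in each convex set of mass greater than $\epsilon$, and its size can be polynomial in $1/\epsilon$ (Alon et al., 1992). A two-sided approximant must also avoid over-representation, and for convex sets its size cannot be bounded independently of the data. Bukh and Nivasch proved that $g(\epsilon,d)$ is finite. Their argument uses a geometric Ramsey theorem and yields a tower of exponentials whose height grows with $d$. We know of no earlier polynomial bound, even in the plane.

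Here, we determine the order of $g$. For all $d\ge2$ and $\epsilon\in(0,1)$,
$$
\frac12\Big(\frac1{36\,\epsilon}\Big)^d\ \le\ g(\epsilon,d)\ \le\ \Big\lceil\Big(\frac{870\,d(d+1)^2}{\epsilon}\Big)^d\Big\rceil .
\tag{1}
$$

Our approach comes from the work of Awasthi, Cortes and Mohri (2023) on best-effort adaptation. They measure a reweighting by a discrepancy without absolute values. They also argue against two-stage methods, which first minimize the discrepancy and only then use the weights. Instead, they find the weights and the hypothesis together, from one objective that charges for the effect of the weights on the final guarantee.

The error of a one-sided approximant is exactly their discrepancy for indicators of convex sets, and we follow the same principle. In our setting the hypothesis is adversarial, so the joint solution is an equilibrium, and the penalty is of a different kind. Other related work, and the origin of our geometric tools, is discussed in Appendix A.

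In Section 3, we state the upper bound and the matching lower bound. Section 4 describes the construction. In Section 5, we extend the results to an arbitrary distribution known only through a sample. Section 2 first fixes the notation.

## 2 Preliminaries

For Borel distributions $\mathcal P$ and $\mathcal Q$ on $\mathbb R^d$, the *one-sided discrepancy* is
$$
\operatorname{dis}(\mathcal P,\mathcal Q)=\sup_{C}\ \big[\mathcal P(C)-\mathcal Q(C)\big],
$$
where $C$ ranges over convex Borel sets. For finitely supported distributions, allowing all convex sets gives the same value. We identify a multiset with its empirical distribution. It is then a one-sided $\epsilon$-approximant of $\mathcal P$ when its discrepancy is at most $\epsilon$. Its size counts multiplicities.

We write $[m]=\{1,\dots,m\}$, and $\Delta(A)$ for the distributions on a finite set $A$. The lexicographically smallest point of a non-empty compact set $K$ is denoted by $\operatorname{lexmin}K$. The upper bound relies on two classical results.

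* **Helly's theorem.** A finite family of convex sets in $\mathbb R^d$ has a common point if every subfamily of at most $d+1$ sets does.
* **Kakutani's theorem.** A correspondence from a non-empty compact convex subset of a Euclidean space to itself has a fixed point if its graph is closed and its values are non-empty and convex.

Throughout, $\kappa=174\,d(d+1)^2$.

## 3 One-sided discrepancy bounds

We first allow the points of the approximant to carry arbitrary weights.

**Theorem 1.** *For any finitely supported distribution $\mathcal P$ on $\mathbb R^d$ and any $\epsilon\in(0,1)$, there is a distribution $\mathcal Q$ supported on at most $(\kappa/\epsilon)^d$ points such that $\operatorname{dis}(\mathcal P,\mathcal Q)\le\epsilon$.*

The dependence on $\epsilon$ cannot be improved by any choice of points and weights.

**Theorem 2.** *For any $d\ge1$ and $\epsilon\in(0,1)$, there is a set of $\lceil1/\epsilon\rceil^d$ points in $\mathbb R^d$ whose uniform distribution $\mathcal P$ has the following property. Every finitely supported distribution $\mathcal Q$ with $\operatorname{dis}(\mathcal P,\mathcal Q)\le\epsilon$ has at least $\frac12(36\epsilon)^{-d}$ atoms.*

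Requiring equal weights costs only a constant factor in the discrepancy.

**Corollary 3.** *Let $d\ge2$. For any finitely supported distribution $\mathcal P$ on $\mathbb R^d$ and any integer $N\ge1$, there is a multiset $\mathcal Q$ of $N$ points such that*
$$
\operatorname{dis}(\mathcal P,\mathcal Q)\le5\kappa\,N^{-1/d}.
$$

The proofs are in Appendix B. Theorem 2 and Corollary 3 together give (1).

**Discussion of the bounds.** The worst-case discrepancy achievable with $N$ points lies between $cN^{-1/d}$ and $c'd^3N^{-1/d}$, for absolute constants $c,c'>0$. No logarithmic factor appears. Weak $\epsilon$-nets exist with an exponent strictly below $d$ (Rubin, 2021, 2022). Theorem 2 therefore separates approximants from weak nets by a power of $1/\epsilon$ in every dimension $d\ge2$.

Points outside the data are necessary. If $\mathcal P$ is uniform on $M$ points of a circle and $\mathcal Q$ is supported on $N$ of them, the convex hull of the other points shows that $\operatorname{dis}(\mathcal P,\mathcal Q)\ge1-N/M$. The example also defeats the natural two-stage method. Minimizing the discrepancy returns $\mathcal P$ itself, and no small subsample of it is useful. The weights must be chosen with their compression in view.

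## 4 Joint choice of weights and hypotheses

This section gives the construction behind Theorem 1. The four lemmas are proved in Appendix B.

**Hypotheses and candidate points.** Let $\mathcal H$ be the finite family of convex hulls of non-empty subsets of $\operatorname{supp}\mathcal P$, and let $K\in\mathcal H$ be the hull of the whole support. It suffices to control $\mathcal P(C)-\mathcal Q(C)$ for $C\in\mathcal H$, because every convex set of positive mass contains a member of $\mathcal H$ of the same mass.

Let $Z$ be the set of lexicographic minima of all non-empty intersections of members of $\mathcal H$. It is finite, and $\operatorname{supp}\mathcal P\subseteq Z\subseteq K$. A mixture $\lambda\in\Delta(\mathcal H)$ defines a depth and a pseudometric on $Z$:
$$
D_\lambda(x)=\Pr_{C\sim\lambda}[x\in C],\qquad
\rho_\lambda(x,y)=\Pr_{C\sim\lambda}\big[1_C(x)\ne1_C(y)\big].
$$
We call the elements of $Z_\lambda=\operatorname{argmax}_{x\in Z}D_\lambda(x)$ the *deepest points*.

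**A stable perturbation.** For $x\in Z$ and a sequence $S=(C_1,\dots,C_t)$ in $\mathcal H$, define
$$
v(x,S)=\operatorname{lexmin}\Big(K\cap\bigcap_{i:\,x\in C_i}C_i\Big)\in Z .
$$
Let $\tau^{\lambda,t}_x$ be the law of $v(x,S)$ for $S\sim\lambda^t$. This perturbation rarely moves $x$ out of a set drawn from $\lambda$, and it treats nearby points alike.

**Lemma 4.** *For all $\lambda\in\Delta(\mathcal H)$, $t\ge1$ and $x,x'\in Z$, the following hold.*

1. *For fixed $S$ of length $t$, the map $v(\cdot,S)$ takes at most $\sum_{i=0}^d\binom ti$ values.*
2. *If $C\sim\lambda$ and $y\sim\tau_x^{\lambda,t}$ are independent, then $\Pr[x\in C,\ y\notin C]\le d/(t+1)$.*
3. *For all $A\subseteq Z$, we have $|\tau_x^{\lambda,t}(A)-\tau_{x'}^{\lambda,t}(A)|\le t\,\rho_\lambda(x,x')$.*

The packing numbers of $(Z,\rho_\lambda)$ cannot be bounded in terms of $d$ and the scale alone. For points on a circle and the hull of a uniformly random subset, all pairwise distances are about $1/2$. The deepest points, however, do obey such a bound.

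**Lemma 5.** *For any $\lambda$ and any $\eta\in(0,1]$, a subset of $Z_\lambda$ whose pairwise $\rho_\lambda$-distances exceed $\eta$ has at most $2(8e/\eta)^d$ elements.*

**Objective.** Fix $t\ge1$ and let $L=2(d+1)$. For a hypothesis $C\in\mathcal H$, a mixture $\lambda$ and weights $\mathsf q\in\Delta(Z)$, define
$$
\Phi(C;\lambda,\mathsf q)=\mathcal P(C)-\mathsf q(C)+L\sum_{x\in Z\cap C}\mathsf q_x\,\tau_x^{\lambda,t}(Z\setminus C).
\tag{2}
$$
The first two terms are the discrepancy of $\mathsf q$ on $C$. The last term penalizes weight that lies in $C$ but tends to leave it under the perturbation. This penalty pays for compressing $\mathsf q$, and it does so for every $C$, including sets to which $\lambda$ gives no mass.

**Lemma 6.** *If $\mathsf q$ is supported on $Z_\lambda$, there is a distribution $\mathcal Q$ supported on at most $2(8eLt)^d$ points such that*
$$
\mathcal P(C)-\mathcal Q(C)\le\Phi(C;\lambda,\mathsf q)\qquad\text{for all }C\in\mathcal H .
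$$

**Fixed-point solution.** If $\mathsf q$ is supported on $Z_\lambda$, Lemma 4 makes $\Phi$ small on average over $C\sim\lambda$. To make it small for all $C$, we need $\lambda$ to be supported on the maximizers of $\Phi$, which themselves depend on $\lambda$ and $\mathsf q$. Both conditions can be met at once.

**Lemma 7.** *There exist $\lambda\in\Delta(\mathcal H)$ and $\mathsf q\in\Delta(Z_\lambda)$ such that $\Phi(C;\lambda,\mathsf q)\le Ld/(t+1)$ for all $C\in\mathcal H$.*

Theorem 1 follows from Lemmas 6 and 7 with $t=\lfloor Ld/\epsilon\rfloor$.

## 5 Learning from a sample

Now let $\mathcal P$ be any Borel distribution, and let $\widehat{\mathcal P}$ be the empirical distribution of $n$ independent draws from it. The sample need not approximate $\mathcal P$. If $d\ge2$ and $\mathcal P$ is uniform on a sphere, the closed ball with the sample points removed is convex, so $\operatorname{dis}(\mathcal P,\widehat{\mathcal P})=1$ for every $n$. Nevertheless, every *small* approximant of the sample generalizes.

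**Theorem 8.** *Fix $N\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all distributions $\mathcal Q$ supported on at most $N$ points of $\mathbb R^d$ satisfy*
$$
\operatorname{dis}(\mathcal P,\mathcal Q)\le\operatorname{dis}(\widehat{\mathcal P},\mathcal Q)+\sqrt{\frac{2N(d+1)\log(n+1)}{n}}+\sqrt{\frac{\log(1/\delta)}{2n}} .
$$

Recall that a function $f$ is quasi-concave if all the sets $\{f>s\}$ are convex.

**Corollary 9.** *Let $d\ge2$, $\epsilon,\delta\in(0,1)$ and $N=\lceil(10\kappa/\epsilon)^d\rceil$. From*
$$
n=O\Big(\frac{dN\log(dN/\epsilon)+\log(1/\delta)}{\epsilon^2}\Big)
$$
*independent draws from an unknown Borel distribution $\mathcal P$, one can choose points $a_1,\dots,a_N\in\mathbb R^d$ such that, with probability at least $1-\delta$, every quasi-concave Borel function $f\colon\mathbb R^d\to[0,1]$ satisfies*
$$
\mathbb E_{x\sim\mathcal P}[f(x)]\le\frac1N\sum_{i=1}^Nf(a_i)+\epsilon .
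$$
*In particular, every Borel distribution has a one-sided $\epsilon$-approximant of size $N$.*

The proofs are in Appendix C.

## 6 Conclusion

We showed that one-sided $\epsilon$-approximants for convex sets have worst-case size $\Theta_d(\epsilon^{-d})$, with or without weights, and that they can be learned from samples. Three questions remain. Our bounds on the discrepancy differ by a factor of order $d^3$. The fixed-point argument does not give an efficient algorithm. Finally, we do not know whether the sample size of Corollary 9 is optimal.

## References

* N. Alon, I. Bárány, Z. Füredi and D. J. Kleitman. Point selections and weak ε-nets for convex hulls. *Combinatorics, Probability and Computing*, 1992.
* N. Alon and D. J. Kleitman. Piercing convex sets and the Hadwiger–Debrunner (p,q)-problem. *Advances in Mathematics*, 1992.
* P. Awasthi, C. Cortes and M. Mohri. Best-effort adaptation. arXiv:2305.05816, 2023.
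* B. Bukh, J. Matoušek and G. Nivasch. Lower bounds for weak epsilon-nets and stair-convexity. *Israel Journal of Mathematics*, 2011.
* B. Bukh and G. Nivasch. One-sided epsilon-approximants. In *A Journey Through Discrete Mathematics*. Springer, 2017.
* B. Chazelle, H. Edelsbrunner, M. Grigni, L. Guibas, M. Sharir and E. Welzl. Improved bounds on weak ε-nets for convex sets. *Discrete & Computational Geometry*, 1995.
* K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.
* C. Cortes and M. Mohri. Domain adaptation and sample bias correction theory and algorithm for regression. *Theoretical Computer Science*, 2014.
* B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 2001.
* D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 1995.
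* Y. Mansour, M. Mohri and A. Rostamizadeh. Domain adaptation: learning bounds and algorithms. *COLT*, 2009.
* J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.
* J. Matoušek and U. Wagner. New constructions of weak ε-nets. *Discrete & Computational Geometry*, 2004.
* M. Mohri, A. Rostamizadeh and A. Talwalkar. *Foundations of Machine Learning*, second edition. MIT Press, 2018.
* A. Papageorgiou. Integration of monotone functions of several variables. *Journal of Complexity*, 1993.
* N. Rubin. Stronger bounds for weak epsilon-nets in higher dimensions. *STOC*, 2021.
* N. Rubin. An improved bound for weak epsilon-nets in the plane. *Journal of the ACM*, 2022.
* W. M. Schmidt. Irregularities of distribution IX. *Acta Arithmetica*, 1975.

## Appendix A. Related work

**Approximants and weak nets.** The closest work is that of Bukh and Nivasch (2017), who introduced the problem and proved that $g(\epsilon,d)$ is finite. Our proof does not use their construction. For weak nets, Alon et al. (1992) gave the first polynomial bound in every dimension. Chazelle et al. (1995) and Matoušek and Wagner (2004) obtained $\epsilon^{-d}$ up to logarithmic factors, and Rubin (2021, 2022) lowered the exponent. These results place one point in a heavy convex set and do not give it a proportional share of the points. For the uniform distribution on a cube, Schmidt (1975) proved a lower bound of order $N^{-2/(d+1)}$ on the two-sided discrepancy over convex sets.

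**Discrepancy and reweighting.** Mansour et al. (2009) introduced discrepancy for adaptation with general losses, and Cortes and Mohri (2014) developed a two-stage algorithm that minimizes it. We take from Awasthi et al. (2023) the use of the one-sided form, the simultaneous choice of weights and hypothesis under a penalized objective, and the aim of a bound uniform over the weights. We do not invoke their theorems.

**Geometric tools.** The fact that a lexicographic minimum is determined by $d$ sets is standard (Matoušek, 2002, Section 8.1). Part 2 of Lemma 4 is an instance of the sampling lemma of Clarkson (1995) and Gärtner and Welzl (2001). Lemma 5 is an analogue of the packing bound of Haussler (1995), with maximal depth replacing the assumption of finite VC-dimension. The representatives in Lemma 6 come from the usual proof of the centerpoint theorem. Alon and Kleitman (1992) pass from deep points of mixtures to a measure by linear programming duality. Lemma 7 plays a similar role, and uses a fixed point because the penalty depends on the mixture.

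Our lower bound uses a simple version of the stretched grid of Bukh et al. (2011). It reduces the problem to monotone functions, for which the rate $N^{-1/d}$ is familiar in numerical integration (Papageorgiou, 1993).

## Appendix B. One-sided discrepancy bounds

### B.1 Proof of Lemma 4

We first show that, for every $x$ and $S$, there is a set $I\subseteq\{i:x\in C_i\}$ with $|I|\le d$ and
$$
v(x,S)=\operatorname{lexmin}\Big(K\cap\bigcap_{i\in I}C_i\Big).
\tag{3}
$$
If no $C_i$ contains $x$, take $I=\emptyset$. Otherwise, let $B$ be the convex set of all points lexicographically smaller than $v(x,S)$. Since each $C_i$ lies in $K$, the family consisting of $B$ and the sets $C_i\ni x$ has empty intersection. By Helly's theorem, so does a subfamily of at most $d+1$ sets. That subfamily includes $B$, because the other sets share the point $x$. Let $I$ index its remaining members. Their intersection contains $v(x,S)$ and misses $B$, which proves (3).

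*Part 1.* By (3), the point $v(x,S)$ is determined by a subset of $[t]$ of size at most $d$.

*Part 2.* Draw $S=(C_1,\dots,C_{t+1})\sim\lambda^{t+1}$, and let $S^{-i}$ be $S$ with its $i$th term removed. Call $i$ *critical* if $v(x,S^{-i})\ne v(x,S)$. Take $I$ as in (3). For $i\notin I$, the intersection defining $v(x,S^{-i})$ lies between two sets with the same lexicographic minimum, so $i$ is not critical. Hence at most $d$ indices are critical. By exchangeability, the index $t+1$ is critical with probability at most $d/(t+1)$.

Set $C=C_{t+1}$ and $y=v(x,S^{-(t+1)})$. These are independent and have the required laws. If $x\in C$, then $v(x,S)\in C$. If in addition $y\notin C$, then $t+1$ is critical. This proves the bound.

*Part 3.* Use the same $S\sim\lambda^t$ for $x$ and $x'$. Then $v(x,S)=v(x',S)$ unless some $C_i$ contains exactly one of the two points. By the union bound, this has probability at most $t\rho_\lambda(x,x')$. ∎

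### B.2 Proof of Lemma 5

For $x\in Z_\lambda$ and any $y\in Z$, we have $D_\lambda(y)\le D_\lambda(x)$, and therefore
$$
\rho_\lambda(x,y)=2\Pr_{C\sim\lambda}[x\in C,\,y\notin C]+D_\lambda(y)-D_\lambda(x)\le2\Pr_{C\sim\lambda}[x\in C,\,y\notin C].
$$
Let $s=\lfloor8d/\eta\rfloor\ge d$ and $S\sim\lambda^s$. Part 2 of Lemma 4 gives, for every $x\in Z_\lambda$,
$$
\mathbb E_S\big[\rho_\lambda(x,v(x,S))\big]\le\frac{2d}{s+1}\le\frac\eta4 .
$$
By Markov's inequality, $\rho_\lambda(x,v(x,S))\le\eta/2$ with probability at least $1/2$.

Let $x_1,\dots,x_M\in Z_\lambda$ have pairwise distances greater than $\eta$. By averaging, there is one $S$ for which $\rho_\lambda(x_j,v(x_j,S))\le\eta/2$ holds for at least $M/2$ indices $j$. By the triangle inequality, the corresponding points $v(x_j,S)$ are distinct. Part 1 of Lemma 4 then yields
$$
\frac M2\le\sum_{i=0}^d\binom si\le\Big(\frac{es}d\Big)^d\le\Big(\frac{8e}\eta\Big)^d .\qquad∎
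$$

### B.3 Proof of Lemma 6

Write $\tau_x=\tau_x^{\lambda,t}$ and $\eta=1/(Lt)$. Choose a maximal subset $\{x_1,\dots,x_M\}$ of $Z_\lambda$ with pairwise distances greater than $\eta$. By Lemma 5, $M\le2(8eLt)^d$. By maximality, each $x\in Z_\lambda$ has an index $j(x)$ with $\rho_\lambda(x,x_{j(x)})\le\eta$.

For each $j\in[M]$, consider the family
$$
\mathcal H_j=\Big\{C\in\mathcal H:\ \tau_{x_j}(Z\setminus C)<\frac1{d+1}\Big\},
$$
which contains $K$. Any $d+1$ or fewer of its members have a common point, since their complements have total $\tau_{x_j}$-mass less than one. By Helly's theorem, some point $c_j$ lies in every member of $\mathcal H_j$. Let $\mathcal Q$ be the image of $\mathsf q$ under the map $x\mapsto c_{j(x)}$. It is supported on at most $M$ points.

Fix $C\in\mathcal H$, and let $x\in Z_\lambda$ satisfy $c_{j(x)}\notin C$. Then $C\notin\mathcal H_{j(x)}$. Since $1/(d+1)=2/L$, part 3 of Lemma 4 gives
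$$
\tau_x(Z\setminus C)\ge\tau_{x_{j(x)}}(Z\setminus C)-t\eta\ge\frac2L-\frac1L=\frac1L .
$$
Consequently,
$$
\mathsf q(C)-\mathcal Q(C)\le\sum_{x\in Z_\lambda\cap C}\mathsf q_x\,1\{c_{j(x)}\notin C\}\le L\sum_{x\in Z\cap C}\mathsf q_x\,\tau_x(Z\setminus C).
$$
Adding $\mathcal P(C)-\mathsf q(C)$ to both sides completes the proof. ∎

### B.4 Proof of Lemma 7

On the compact convex set $\Delta(\mathcal H)\times\Delta(Z)$, define the correspondence
$$
\Gamma(\lambda,\mathsf q)=\Delta\Big(\operatorname*{argmax}_{C\in\mathcal H}\Phi(C;\lambda,\mathsf q)\Big)\times\Delta(Z_\lambda).
$$
Its values are non-empty and convex. The map $v$ does not depend on $\lambda$, so
$$
\tau_x^{\lambda,t}(A)=\sum_{S=(C_1,\dots,C_t)\in\mathcal H^t}1\{v(x,S)\in A\}\prod_{i=1}^t\lambda(C_i)
$$
is a polynomial in $\lambda$. Thus $\Phi(C;\cdot,\cdot)$ is continuous for each $C$, and $D_\lambda(x)$ is continuous in $\lambda$ for each $x$. A set $C$ or a point $x$ that is not a maximizer at $(\lambda,\mathsf q)$ is therefore not a maximizer anywhere in some neighborhood. It follows that $\Gamma$ has a closed graph.

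By Kakutani's theorem, there is a pair $(\lambda,\mathsf q)\in\Gamma(\lambda,\mathsf q)$. Then $\mathsf q$ is supported on $Z_\lambda$, and $\lambda$ is supported on the maximizers of $\Phi(\cdot\,;\lambda,\mathsf q)$. Hence
$$
\begin{aligned}
\max_{C\in\mathcal H}\Phi(C;\lambda,\mathsf q)
&=\mathbb E_{C\sim\lambda}\big[\Phi(C;\lambda,\mathsf q)\big]\\
&=\mathbb E_{x\sim\mathcal P}[D_\lambda(x)]-\max_{x\in Z}D_\lambda(x)
+L\sum_{x\in Z}\mathsf q_x\Pr_{C\sim\lambda,\ y\sim\tau_x^{\lambda,t}}[x\in C,\,y\notin C].
\end{aligned}
$$
The difference of the first two terms is at most zero, because $\operatorname{supp}\mathcal P\subseteq Z$. The last term is at most $Ld/(t+1)$ by part 2 of Lemma 4. ∎

### B.5 Proof of Theorem 1

Let $t=\lfloor Ld/\epsilon\rfloor\ge1$. Apply Lemma 6 to the pair given by Lemma 7. The resulting distribution satisfies $\mathcal P(C)-\mathcal Q(C)\le Ld/(t+1)\le\epsilon$ for all $C\in\mathcal H$. Since $64e<174$, the size of its support is at most
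$$
2(8eLt)^d\le2\Big(\frac{32e\,d(d+1)^2}\epsilon\Big)^d\le\Big(\frac\kappa\epsilon\Big)^d .
$$
Now let $C$ be any convex set. If $\mathcal P(C)=0$, there is nothing to prove. Otherwise, $C_0=\operatorname{conv}(C\cap\operatorname{supp}\mathcal P)$ belongs to $\mathcal H$, is contained in $C$, and has the same $\mathcal P$-mass. Thus $\mathcal P(C)-\mathcal Q(C)\le\mathcal P(C_0)-\mathcal Q(C_0)\le\epsilon$. ∎

### B.6 Proof of Theorem 2

Let $m=\lceil1/\epsilon\rceil$ and $b=d+2$. Let $\mathcal P$ be uniform on the points
$$
p(z)=(b^{z_1},\dots,b^{z_d}),\qquad z\in[m]^d .
$$
Put $G=\{0,\dots,m\}^d$ and define $\phi\colon\mathbb R^d\to G$ by
$$
\phi_j(y)=\big|\{a\in[m]:\ b^a\le(d+1)y_j\}\big| .
$$
Since $b>d+1$, we have $\phi(p(z))=z$. Let $\mathcal Q$ have $N$ atoms and satisfy $\operatorname{dis}(\mathcal P,\mathcal Q)\le\epsilon$. Denote by $\mathcal P'$ and $\mathcal Q'$ the images of $\mathcal P$ and $\mathcal Q$ under $\phi$. Then $\mathcal P'$ is uniform on $[m]^d$, and the support $T$ of $\mathcal Q'$ has at most $N$ points.

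**Coordinates.** For $a\in[m]$, the set $\{y:\phi_j(y)<a\}$ is an open halfspace. Applying the discrepancy bound to it and taking complements gives $\mathcal Q'(z_j\ge a)\le\mathcal P'(z_j\ge a)+\epsilon$. Summing over $a\in[m]$ and $j\in[d]$, we obtain
$$
\mathbb E_{\mathcal Q'}\|z\|_1\le\mathbb E_{\mathcal P'}\|z\|_1+dm\epsilon .
\tag{4}
$$

**Monotone sets.** Let $U\subseteq G$ be closed upward in the coordinatewise order, and let $C_U=\operatorname{conv}\{p(z):z\in U\cap[m]^d\}$. By Carathéodory's theorem, any $y\in C_U$ is a convex combination of at most $d+1$ of these points. One of them, say $p(z)$, has coefficient at least $1/(d+1)$. All coordinates are positive, so $(d+1)y\ge p(z)$ coordinatewise. It follows that $\phi(y)\ge z$, and so $\phi(y)\in U$. Therefore
$$
\mathcal Q'(U)\ge\mathcal Q(C_U)\ge\mathcal P(C_U)-\epsilon\ge\mathcal P'(U)-\epsilon .
\tag{5}
$$

**A test function.** For $z\in G$, let
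$$
r(z)=\min_{w\in T}\|z-w\|_1,\qquad f(z)=\|z\|_1+r(z).
$$
Increasing a coordinate by one increases $\|z\|_1$ by one and decreases $r$ by at most one. Thus $f$ is non-decreasing, and its values lie in $\{0,\dots,2dm\}$. Summing (5) over the sets $\{f\ge s\}$ for $s\in[2dm]$ gives
$$
\mathbb E_{\mathcal Q'}f\ge\mathbb E_{\mathcal P'}f-2dm\epsilon .
$$
Since $r$ vanishes on $T$, the left side equals $\mathbb E_{\mathcal Q'}\|z\|_1$. Combining this with (4), we get $\mathbb E_{\mathcal P'}[r]\le3dm\epsilon$.

**Counting.** By Markov's inequality, at least $m^d/2$ points of $[m]^d$ lie within $\ell_1$-distance $R=6dm\epsilon$ of $T$. Consider the integer points within distance $R$ of one point of $T$. The unit cubes centered at them have disjoint interiors and lie in an $\ell_1$-ball of radius $R+d/2$. Their number is therefore at most
$$
\frac{(2R+d)^d}{d!}\le\big(e(12m\epsilon+1)\big)^d\le(36\,m\epsilon)^d ,
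$$
where we used $d!\ge(d/e)^d$, $m\epsilon\ge1$ and $13e<36$. Hence $m^d/2\le N(36m\epsilon)^d$, which is the claim. ∎

### B.7 Proof of Corollary 3

By Theorem 1, for each integer $k\ge1$, every finitely supported distribution has a weighted approximant with at most $k$ atoms and discrepancy at most $\kappa k^{-1/d}$. This is trivial when $\kappa k^{-1/d}\ge1$.

We prove the following by induction on the integer $N\ge0$. For every finitely supported non-negative measure $\sigma$ of total mass $N$, there is a multiset $A$ of $N$ points such that
$$
\sigma(C)-|A\cap C|\le5\kappa N^{1-1/d}\qquad\text{for all convex }C .
$$
The case $N=0$ is trivial. For $N\ge1$, let $k=\lceil N/2\rceil$. After rescaling, we obtain a measure $\nu$ of mass $N$ with at most $k$ atoms such that, for all convex $C$,
$$
\sigma(C)-\nu(C)\le\kappa Nk^{-1/d}\le\sqrt2\,\kappa N^{1-1/d}.
$$
Split the mass of each atom of $\nu$ into its integer and fractional parts. The integer parts form a multiset $A_0$. The fractional parts form a measure $\sigma'$ whose mass $N'=N-|A_0|$ is an integer smaller than $k$. In particular, $N'\le N/2$.

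Let $A_1$ be the multiset given by the induction hypothesis for $\sigma'$, and let $A$ be the multiset sum of $A_0$ and $A_1$. Since $1-1/d\ge1/2$,
$$
\sigma(C)-|A\cap C|\le\Big(\sqrt2+\frac5{\sqrt2}\Big)\kappa N^{1-1/d}\le5\kappa N^{1-1/d}.
$$
This completes the induction. The corollary is the case $\sigma=N\mathcal P$. ∎

## Appendix C. Learning from a sample

### C.1 Proof of Theorem 8

We use the standard growth-function bound (Mohri et al., 2018, Chapter 3). If a family $\mathcal R$ of sets has at most $\Pi$ distinct traces on any $n$ points, then with probability at least $1-\delta$,
$$
\sup_{R\in\mathcal R}\big[\mathcal P(R)-\widehat{\mathcal P}(R)\big]\le\gamma:=\sqrt{\frac{2\log\Pi}n}+\sqrt{\frac{\log(1/\delta)}{2n}} .
$$
Let $\mathcal R$ consist of the intersections of at most $N$ closed halfspaces, including $\mathbb R^d$ itself. Halfspaces have VC-dimension $d+1$, so by Sauer's lemma we may take $\Pi=(n+1)^{N(d+1)}$. Assume that the event above holds.

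Let $\mathcal Q$ be supported on at most $N$ points, and let $C$ be compact and convex. For each atom of $\mathcal Q$ outside $C$, choose a closed halfspace that contains $C$ and excludes the atom. The intersection $R$ of these halfspaces belongs to $\mathcal R$, contains $C$, and satisfies $\mathcal Q(R)=\mathcal Q(C)$. Since $R$ is convex,
$$
\mathcal P(C)\le\mathcal P(R)\le\widehat{\mathcal P}(R)+\gamma\le\mathcal Q(C)+\operatorname{dis}(\widehat{\mathcal P},\mathcal Q)+\gamma .
$$
For a general convex Borel set $C$, the mass $\mathcal P(C)$ is the supremum of the masses of its compact subsets. The convex hull of each such subset is compact and contained in $C$, so the same inequality holds for $C$. ∎

### C.2 Proof of Corollary 9

Apply Corollary 3 to $\widehat{\mathcal P}$. This gives a multiset $\mathcal Q=\{a_1,\dots,a_N\}$, depending only on the sample, with $\operatorname{dis}(\widehat{\mathcal P},\mathcal Q)\le\epsilon/2$. For the stated $n$, with a sufficiently large absolute constant, the two square roots in Theorem 8 sum to at most $\epsilon/2$. Thus $\operatorname{dis}(\mathcal P,\mathcal Q)\le\epsilon$ with probability at least $1-\delta$. On this event, every quasi-concave Borel function $f$ with values in $[0,1]$ satisfies
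$$
\mathbb E_{\mathcal P}f-\mathbb E_{\mathcal Q}f=\int_0^1\big[\mathcal P(f>s)-\mathcal Q(f>s)\big]\,ds\le\epsilon .\qquad∎
$$
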